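# THE RATE OF CONVERGENCE OF MOMENT-TYPE ESTIMATORS BASED ON MIXTURES OF GAMMA DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Key words and phrases: distribution functions, moment-type estimator, heavy tails, exact rate of convergence, functional central limit theorem.

## ABSTRACT

Consider a sample of size $n$ from a continuous distribution on the positive reals, and a mixture of $\rho$ gamma distributions with a common shape that reproduces the first $2\rho-1$ sample moments. Carriere (1993) proved that this estimator is consistent when $\rho\to\infty$ and the distribution is determined by its moments. Let $\sigma=\rho/\sqrt b$, where $b$ is the quantile of order $1-\rho/(2n)$. We first show, without moment assumptions, that the estimator is uniformly consistent if $\sigma\to\infty$. Under a bound on the density, it satisfies Donsker's theorem if $\sigma/\sqrt n\to\infty$. We then assume in addition that the tail is unbounded and regular and that $\rho$ grows at least like a power of $n$. In that case both conditions are necessary, and the uniform error has exact order $n^{-1/2}+\min(1,1/\sigma)$ in probability, however the shape is chosen.

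## 1. INTRODUCTION

Let $X_1,X_2,\ldots$ be independent observations from a continuous distribution function $F$ with $F(0)=0$. Write $\bar F=1-F$, and let $\hat F$ be the empirical distribution function of $X_1,\ldots,X_n$. Let $\rho\le n$ be a nonrandom positive integer depending on $n$. A *moment-type estimator* is any mixture

$$\tilde F(x)=\sum_{i=1}^{\rho}\pi_i\,G(x/\beta_i),\qquad G(t)=\int_0^t y^{\alpha-1}e^{-y}\big/\Gamma(\alpha)\,dy, \tag{1.1}$$

whose parameters are positive measurable functions of the sample and satisfy

$$\int x^k\,d\tilde F(x)=\int x^k\,d\hat F(x),\qquad k=0,\ldots,2\rho-1. \tag{1.2}$$

Carriere (1993) constructed such a mixture for every sufficiently large $\alpha$. Theorem 7 of that paper gives uniform consistency, without a rate, when $\rho\to\infty$ and $F$ has finite moments that determine it. This excludes the Pareto and lognormal distributions. The central limit theorem of that paper, Theorem 4, covers only a kernel-type estimator with $n$ components.

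We will describe the accuracy of $\tilde F$ in terms of

$$\sigma=\rho/\sqrt b,\qquad b=\min\{x:\bar F(x)=\rho/(2n)\}. \tag{1.3}$$

In particular, we will ask when

$$n^{1/2}(\tilde F-F)\xrightarrow{d}W\circ F \tag{1.4}$$

in the supremum norm $\|\cdot\|_\infty$, where $W$ is a Brownian bridge.

In section 2 we prove that $\sigma\to\infty$ gives consistency for every continuous $F$, and that $\sigma/\sqrt n\to\infty$ gives (1.4) under a bound on the density. In section 3 we add a tail condition and suppose that $\rho\ge n^\epsilon$ for some $\epsilon>0$. The main result, Theorem 6, then shows that both conditions are necessary and that $\|\tilde F-F\|_\infty$ has exact order $n^{-1/2}+\min(1,1/\sigma)$ in probability.

Throughout, $c$ and $C$ are positive constants that may change from line to line but do not depend on $n$, the sample or the estimator. "With high probability" means on events whose probabilities tend to one, and these events will not depend on the estimator. We write $F(J)$ for the probability of an interval $J$, and $X_{(1)}<\cdots<X_{(n)}$ for the order statistics. Finally, $\mathcal P_k$ is the space of real polynomials of degree less than $k$, and $\|p\|^2=\int p^2\,d\hat F$ defines a norm on $\mathcal P_\rho$.

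## 2. AN UPPER BOUND

Lafaye de Micheaux and Ouimet (2021) proved asymptotic normality for several estimators of $F$ with asymmetric kernels, all of which use one term for each observation. Lindsay, Pilla and Basak (2000) used the mixtures (1.1) to approximate distributions with known moments, choosing $\alpha$ to match one further moment. Toda (2018) proposed Gaussian quadrature from sample moments, which is the limiting case $\alpha=\infty$.

Kong and Valiant (2017) and Chen, Trogdon and Ubaru (2021) showed that distributions on a bounded interval with $k$ common moments are at Wasserstein distance $O(1/k)$, with a constant proportional to the length of the interval. Closest to this section is the work of Bhattacharjee, Jayaram, Musco, Musco and Ray (2024) on matrix spectra. They improved the Wasserstein bound for Lanczos quadrature by showing that it implicitly removes the largest eigenvalues. Their bound for this method retains a term proportional to the largest eigenvalue, and it does not give (1.4).

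We will remove the largest observations by placing zeros of a polynomial on them. This device is familiar from the analysis of conjugate gradients; see Axelsson and Lindskog (1986). We combine it with the Chebyshev–Markov–Stieltjes inequality, given in Akhiezer (1965), section 2.5, and in Lindsay and Basak (2000). Since $\hat F$ has at least $\rho$ atoms and (1.2) holds, this inequality states that

$$|\tilde F(x)-\hat F(x)|\le\|p\|^2\quad\text{for every }p\in\mathcal P_\rho\text{ with }p(x)=1. \tag{2.1}$$

Define $w_{x,\delta}(t)=\min\{1,\ \delta^2/(\sqrt t-\sqrt x)^2\}$.

**Lemma 1.** Suppose $\rho\ge8$ and $x>0$. Let $j=\lfloor\rho/8\rfloor$, $M=\max(X_{(n-6j)},7x)$ and $\delta=\sqrt M/j$. Then

$$|\tilde F(x)-\hat F(x)|\le4\int w_{x,\delta}\,d\hat F.$$

*Proof:* Let $z_1,\ldots,z_k$ be the observations exceeding $M$, so that $k\le6j$. Put $\gamma_i=1/(z_i-x)$, $\gamma=\sum\gamma_i$ and

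$$P_1(t)=\big(1+\gamma(t-x)/j\big)^j\prod_{i=1}^k\big(1-\gamma_i(t-x)\big).$$

Since $z_i>7x$, we have $\gamma x\le j$. Thus each linear factor is nonnegative on $[0,M]$, and $1+v\le e^v$ gives $0\le P_1\le1$ there. Also $P_1(x)=1$, $P_1(z_i)=0$, and $P_1$ has degree at most $7j$.

For $t\in[0,M]$ write $t=M\sin^2u$ and $x=M\sin^2u_0$ with $u,u_0\in[0,\pi/2]$. Using the Fejér kernel $\Phi(u)=\{\sin(ju)/(j\sin u)\}^2$, set

$$P_2(t)=\Phi(u-u_0)+\Phi(u+u_0).$$

This is an even trigonometric polynomial in $2u$ of degree less than $j$, and hence a polynomial in $t$ of degree less than $j$. Clearly $P_2(x)\ge1$. Since $|\sin(u\pm u_0)|\ge|\sin u-\sin u_0|$, we have $0\le P_2\le2w_{x,\delta}$ on $[0,M]$. Now apply (2.1) to $p=P_1P_2/P_2(x)$. ∎

We will also use the fact that, with high probability,

$$F(J)/2\le\hat F(J)\le2F(J)\quad\text{for all intervals with }F(J)\ge n^{-1}\log^2n. \tag{2.2}$$

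To see this, divide the line into $N=\lceil20n/\log^2n\rceil$ equiprobable cells. By Chernoff's inequality, with high probability every cell count is within ten percent of its mean. Up to null sets, an interval of probability $v/N$ with $v\ge20$ contains at least $v-2$ cells and is covered by at most $v+2$ cells. This gives (2.2).

**Theorem 2.** Let $\tilde F$ be any moment-type estimator.

a) If $\sigma\to\infty$, then $\|\tilde F-F\|_\infty\to0$ in probability. The convergence is almost sure if also $\rho/\log n\to\infty$.

b) If $F$ satisfies a Lipschitz condition and $\sigma/\sqrt n\to\infty$, then for every $x>0$

$$n^{1/2}\big(\tilde F(x)-F(x)\big)\xrightarrow{d}N\big(0,\ F(x)\bar F(x)\big).$$

c) Suppose $F$ has a density $f$ such that $(\sqrt x+x)f(x)$ is bounded. If $\rho\to\infty$, then with high probability

$$\|\tilde F-\hat F\|_\infty\le C\big(\sigma^{-1}+n^{-1}\log^2n\big).$$

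In particular, (1.4) holds if $\sigma/\sqrt n\to\infty$.

*Proof:* Since $b$ is at least the smallest median of $F$, we have $\sigma\le C\rho$. So $\rho\to\infty$ in all three parts. The number of observations above $b$ is binomial with mean $\rho/2$, while $6j\ge3\rho/4-6$. Hence, for large $n$, $X_{(n-6j)}\le b$ outside an event of probability at most $e^{-c\rho}$. Lemma 1 then gives, for all $x>0$,

$$|\tilde F(x)-\hat F(x)|\le4\int w_{x,\delta_x}\,d\hat F,\qquad\delta_x=\frac{\max(\sqrt b,\sqrt{7x})}{j}\le\frac{C(1+\sqrt x)}{\sigma}. \tag{2.3}$$

a) Fix $x$ and $\delta>0$. Eventually $\delta_x\le\delta$. Moreover $\int w_{x,\delta}\,d\hat F\to\int w_{x,\delta}\,dF$ almost surely, and this limit tends to zero with $\delta$ because $F$ is continuous. Therefore $\tilde F(x)\to F(x)$ in probability. If $\rho/\log n\to\infty$, the Borel–Cantelli lemma makes the convergence almost sure. Uniformity follows from the monotonicity of $\tilde F$ and the continuity of $F$.

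b) The density $g$ of $\sqrt{X_1}$ is bounded on $[0,\sqrt x+1]$, and $w_{x,\delta}(y^2)\le\delta^2$ for $y$ beyond that interval. Also

$$\int_{-\infty}^\infty\min(1,\delta^2/v^2)\,dv=4\delta. \tag{2.4}$$

So the integral in (2.3) has expectation $O(1/\sigma)$, and $\tilde F(x)-\hat F(x)=o_P(n^{-1/2})$. The result follows from the central limit theorem for $\hat F(x)$.

c) By (2.2), $\hat F(J)\le2F(J)+2n^{-1}\log^2n$ for every interval $J$. The sets $\{w_{x,\delta}>v\}$ are intervals, so integration over $0<v<1$ gives

$$\int w_{x,\delta_x}\,d\hat F\le2\int w_{x,\delta_x}\,dF+2n^{-1}\log^2n.$$

Now $g(y)=2yf(y^2)\le C/(1+y)$. If $7x\le b$, then (2.4) bounds the last integral by $C\sqrt b/j\le C/\sigma$. If $7x>b$, the range $y<\sqrt x/2$ contributes at most $28/j^2$, and the remaining range contributes at most $C\delta_x/\sqrt x\le C/j$. Both terms are at most $C/\sigma$, uniformly in $x$. The last assertion follows from Donsker's theorem. ∎

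If $E(X_1^\nu)<\infty$ for some $\nu>0$, then the quantile of order $1-u$ is $o(u^{-1/\nu})$ as $u\to0$. Since $\sigma$ increases with $\rho$, the choice $\rho\ge cn^{1/(2\nu+1)}$ then ensures $\sigma\to\infty$, and $\rho\ge cn^{(\nu+1)/(2\nu+1)}$ ensures $\sigma/\sqrt n\to\infty$. For instance, if $F$ is Lipschitz with a finite mean, $n^{2/3}$ components give the normal limit that Carriere (1993) obtained with $n$ components.

## 3. A MATCHING LOWER BOUND

Chen, Trogdon and Ubaru (2021) obtained a worst-case lower bound for quadrature rules by counting their atoms. Such a count gives only the order $1/\rho$, and it does not apply to a smooth mixture. We will show that (1.2) forces the components of $\tilde F$ to be extremely narrow, and that only $O(1+\sigma)$ of them can lie in a fixed bounded interval.

The proof uses two inequalities for polynomials on the sample. The argument for the first was suggested by the treatment of Cauchy-like matrices in Beckermann and Townsend (2017). The second is related to the bounds of Coppersmith and Rivlin (1992) for equally spaced points, and it borrows the use of multipliers and Bernstein's inequality from classical sampling theory.

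For the rest of the paper we make two assumptions.

**(A)** $\bar F(x)>0$ for all $x$, and $F$ has a density $f$ such that $\sqrt xf(x)$ is bounded on bounded intervals. As $x\to\infty$, the function $h(x)=xf(x)/\bar F(x)$ satisfies

$$h(x)\to a\in(0,\infty]\qquad\text{and}\qquad\log h(x)\big/\log\bar F(x)\to0.$$

**(B)** $n^\epsilon\le\rho\le n$ for some $\epsilon>0$.

The first limit in (A) is a von Mises condition, and the second is automatic when $a<\infty$. Assumption (A) holds for Pareto and lognormal distributions, and for gamma and Weibull distributions with shape at least $1/2$. It implies the density bound in Theorem 2 c), because $xf(x)=h(x)\bar F(x)\to0$.

Let us record some consequences. Fix $a_0>0$ and $y_*\ge1$ such that $h\ge a_0$ on $[y_*^2,\infty)$. For $x<x'$,

$$\log\big(\bar F(x)/\bar F(x')\big)=\int_x^{x'}h(t)\,dt/t. \tag{3.1}$$

Define

$$s=\max(1,\sigma),\qquad\lambda=1+\sup\{h(x):\bar F(x)\ge n^{-2}\}.$$

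By (A), $\lambda=n^{o(1)}$, and $\lambda$ is bounded if $a<\infty$. If $a=\infty$, then (3.1) gives $b=n^{o(1)}$, so that $s\ge n^{\epsilon/2}$ for large $n$. In both cases, for large $n$,

$$\lambda\le Cs\qquad\text{and}\qquad\rho/\lambda\ge n^{\epsilon/2}. \tag{3.2}$$

Next, $\bar F(x)=O(x^{-a_0})$, and an interval of length $v$ has probability at most $C\sqrt v$. Put $\Delta=n^K$ for a sufficiently large constant $K\ge1$. A union bound shows that with high probability

$$X_{(n)}\le\Delta,\qquad X_{(1)}\ge1/\Delta,\qquad|X_i-X_j|\ge1/\Delta\quad(i\ne j). \tag{3.3}$$

Define $Dp(t)=tp'(t)$ and

$$\Lambda_k=\max\{\|Dp\|:p\in\mathcal P_k,\ \|p\|=1\}.$$

The next lemma shows that $\Lambda_\rho$ is very large and that $\Lambda_k$ drops sharply when the degree is lowered slightly. In all the proofs below, $n$ is taken sufficiently large.

**Lemma 3.** With high probability,

a) $\Lambda_{\rho-m}\le\Delta^{25}\Lambda_\rho^{\,1-m/\rho}$ for all integers $1\le m<\rho$, and

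b) $\log\Lambda_\rho\ge c(\rho/\lambda)\log n$.

*Proof:* a) Assume (3.3). Choose observations $\xi_1<\cdots<\xi_\rho$ that maximize $\prod_{i<j}(\xi_j-\xi_i)$, and let $l_1,\ldots,l_\rho$ be their Lagrange polynomials. By maximality, $|l_j|\le1$ at every observation. Writing $[p]=\max_i|p(\xi_i)|$, we obtain

$$\Delta^{-1}[p]\le\|p\|\le\Delta[p],\qquad p\in\mathcal P_\rho. \tag{3.4}$$

Let $u_i=\prod_{k\ne i}(\xi_i-\xi_k)$ and $U=\max_{i\ne j}|u_i/u_j|\ge1$. Then

$$l_j'(\xi_i)=\frac{u_i}{u_j(\xi_i-\xi_j)}\quad(i\ne j),\qquad|l_i'(\xi_i)|=\Big|\sum_{k\ne i}\frac1{\xi_i-\xi_k}\Big|\le\Delta^2.$$

For a pair attaining $U$ we have $[Dl_j]\ge U\Delta^{-2}$ and $\|l_j\|\le1$. Hence $U\le\Delta^3\Lambda_\rho$.

Let $I=\{\lceil v\rho/m\rceil:v=1,\ldots,m\}$ and $q(t)=\prod_{k\in I}(t-\xi_k-\Delta^{-3})$. We claim that

$$\big|\log|q(\xi_i)|-(m/\rho)\log|u_i|\big|\le8\log\Delta,\qquad i=1,\ldots,\rho. \tag{3.5}$$

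Fix $i$ and put $\psi_k=\log\max(|\xi_i-\xi_k|,1/\Delta)$. This sequence decreases and then increases within $[-\log\Delta,\log\Delta]$, so its total variation is at most $4\log\Delta$. For $N\le\rho$, exactly $\lfloor Nm/\rho\rfloor$ elements of $I$ are at most $N$. Summation by parts therefore gives

$$\Big|\sum_{k\in I}\psi_k-\frac m\rho\sum_{k=1}^\rho\psi_k\Big|\le4\log\Delta.$$

The second sum equals $\log|u_i|-\log\Delta$. The first differs from $\log|q(\xi_i)|$ by at most $2\log\Delta+2m\Delta^{-2}\le3\log\Delta$, where the term $2\log\Delta$ allows for $i\in I$. This proves (3.5).

If $p\in\mathcal P_{\rho-m}$, then $pq\in\mathcal P_\rho$. Differentiating the Lagrange formula for $pq$ yields

$$p'(\xi_i)=p(\xi_i)\Big(l_i'(\xi_i)-\frac{q'(\xi_i)}{q(\xi_i)}\Big)+\sum_{j\ne i}\frac{p(\xi_j)}{\xi_i-\xi_j}\cdot\frac{q(\xi_j)u_i}{q(\xi_i)u_j}.$$

Here $|q'(\xi_i)/q(\xi_i)|\le\Delta^4$, and by (3.5) the last fraction has modulus at most $\Delta^{16}U^{1-m/\rho}$. Thus $|p'(\xi_i)|\le\Delta^{19}U^{1-m/\rho}[p]$. By (3.3) and (3.4), $\|Dp\|\le\Delta^{22}U^{1-m/\rho}\|p\|$, and a) follows.

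b) Let $z_1>z_2>\cdots$ be the observations in decreasing order, let $k=\lfloor\sqrt\rho\rfloor$, and put

$$p(t)=(t/z_{k+1})^{\rho-1-k}\prod_{i=1}^k(1-t/z_i).$$

Then $|p|\le1$ at every observation. Evaluating $Dp$ at $z_1$ and using (3.3), we find that

$$\Lambda_\rho\ge\Delta^{-2k}(z_1/z_{k+1})^{\rho-1-k}.$$

The $\bar F(z_i)$ are uniform order statistics. So with high probability $n^{-2}\le\bar F(z_1)\le\rho^{1/8}/n$ and $\bar F(z_{k+1})\ge\rho^{1/4}/n$. Then (3.1) gives $\lambda\log(z_1/z_{k+1})\ge(\epsilon/8)\log n$. Since $k=o(\rho/\lambda)$, the result follows. ∎

The next lemma limits the size of a polynomial on a fixed disc in terms of $s$ rather than its degree.

**Lemma 4.** Suppose $\sigma\le n^{2/3}$ and fix $R>0$. With high probability, $|p(z)|\le e^{Cs}\|p\|$ for all $p\in\mathcal P_\rho$ and all complex $z$ with $|z|\le R^2$.

*Proof:* If $\rho\ge cn$ along a subsequence, then $b$ is bounded and $\sigma$ has order $n$ along it. Therefore $\rho/n\to0$ and $b\to\infty$. For a constant $0<\kappa<1/2$ put

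$$B=\kappa\rho/s=\kappa\min(\rho,\sqrt b),$$

so that $B\to\infty$. The density of $\sqrt{X_1}$ is $g(y)=2h(y^2)\bar F(y^2)/y$. For $y_*\le y\le2B$, (3.1) gives $\bar F(y^2)\ge(2\kappa)^{-2a_0}\rho/(2n)$. We may thus fix $\kappa$ so small that

$$ng(y)\ge312\rho/y,\qquad y_*\le y\le2B. \tag{3.6}$$

Let $S(y)=(\sin y)/y$ and $\phi(y)=6(y-\sin y)/y^3$. Both are even entire functions of exponential type one, bounded by one on the real line. We have $c\le(1+y^2)\phi(y)\le C$ for real $y$, and $|\phi|\ge1/2$ on the unit disc. Let $r=\lceil a\rceil+1$ if $a<\infty$ and $r=0$ otherwise. We may assume $R\ge r$.

Assume (2.2) and (3.3), take $p\in\mathcal P_\rho$ with $\|p\|=1$, and define

$$\Psi(y)=p(y^2)\,S(3y/B)^{4\rho}\,\phi(y/R)^r.$$

This even function has exponential type at most $\tau=13\rho/B=13s/\kappa$ and tends to zero along the real line. Let $A$ be its maximum modulus there, attained at $y_0\ge0$. By Boas (1954), Theorems 6.2.4 and 11.1.2, an entire function of type at most $\tau$ that is bounded by $A$ on the real line satisfies

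$$|\Psi(z)|\le Ae^{\tau|\operatorname{Im}z|}\quad(z\text{ complex}),\qquad|\Psi^{(d)}(y)|\le A\tau^d\quad(y\text{ real}). \tag{3.7}$$

For complex $|y|\le R$ we have $|S(3y/B)^{4\rho}\phi(y/R)^r|\ge2^{-r}\exp(-C\rho/B^2)\ge e^{-Cs}$. By (3.7), it is therefore enough to prove that $A\le e^{Cs}$.

We first locate $y_0$. For $|v|\le B/3$ and $y\ge B$ we have $S(3v/B)\ge\sin1$ and $\phi(y/R)\le C\phi(v/R)$. Chebyshev's bound for a polynomial outside an interval gives

$$|p(y^2)|\le(6y/B)^{2\rho}\max_{|v|\le B/3}|p(v^2)|.$$

Since $|S(3y/B)|\le B/(3y)$ and $3\sin^21>2$, it follows that

$$|\Psi(y)|\le CA\Big(\frac{2}{3\sin^21}\Big)^{2\rho}<A,\qquad y\ge B.$$

Hence $y_0<B$.

Now let $v_1,\ldots,v_d$ be distinct real points within distance $\omega$ of $y_0$, where $d\ge6\tau\omega$. By (3.7), Lagrange interpolation of $\Psi$ at these points has an error at $y_0$ of at most $A(\tau\omega)^d/d!\le A(e/6)^d\le A/2$. Consequently

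$$A\le2\sum_{i=1}^d|\Psi(v_i)|\prod_{j\ne i}\frac{\omega}{|v_i-v_j|}. \tag{3.8}$$

We will choose the $v_i$ among the square roots of the observations, so that $|p(v_i^2)|\le\sqrt n$.

*Case 1: $y_0\ge y_*+B/\log^3n$.* Take $d=\lceil\log^2n\rceil$ and $\omega=d/(6\tau)=dB/(78\rho)$, so that $\omega\le B\le\Delta$. By (3.6), the integral of $ng$ over $[y_0,y_0+\omega]$ is at least $2d$. By (2.2) we can choose $d$ points $v_i$ in this interval, and by (3.3) they are at least $\Delta^{-2}$ apart. Since $|S(u)|\le e^{-cu^2}$ on $[0,6]$, (3.8) and (B) give

$$A\le2d\,\Delta^{3d}\sqrt n\,\exp(-c\rho/\log^6n)\le1.$$

*Case 2: $y_0<y_*+B/\log^3n$.* Take $\omega=y_*+1$ and $d=\lceil6\tau\omega\rceil\le Cs$. Divide $[y_0+y_*,y_0+\omega]$ into $2d$ equal cells. A point $y$ of this interval satisfies $y\le4y_*+2$ or $y\le2B/\log^3n$. In the former case $ng(y)\ge cn\ge s\log^3n$, and in the latter (3.6) also gives $ng(y)\ge s\log^3n$.

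Thus (2.2) applies to every cell. Since $\|p\|=1$, each cell $J$ contains the square root $v$ of an observation with

$$p(v^2)^2\le2\Big/\int_Jg(y)\,dy.$$

If $a<\infty$, then (3.1) gives $g(y)\ge cy^{-2a-2}$ for $y\ge y_*$, and so $|\Psi(v)|\le C\sqrt d\,v^{a+1-2r}\le C\sqrt s$. If $a=\infty$, then $s\ge n^{\epsilon/2}$, and so $|\Psi(v)|\le\sqrt n\le e^s$.

Let $v_i$ be such a point in cell number $2i$. Then $|v_i-v_j|\ge|i-j|/(2d)$, and (3.8) gives

$$A\le e^{Cs}\sum_{i=1}^d\frac{(2d\omega)^{d-1}}{(i-1)!\,(d-i)!}=e^{Cs}\,\frac{(4d\omega)^{d-1}}{(d-1)!}\le e^{Cs+4d\omega}.$$

Since $d\le Cs$ and $\omega$ is constant, this is the required bound. ∎

We can now describe the parameters of the estimator. Let $\theta_i=\alpha\beta_i$ be the mean of component $i$.

**Lemma 5.** Fix $L>0$. With high probability, every moment-type estimator has the following properties.

a) $\alpha\ge\exp(\rho/\lambda)$.

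b) If $\sigma\le n^{2/3}$, then $\theta_i\le L$ for at most $Cs$ indices $i$.

*Proof:* a) Let $Z$ have the gamma distribution with shape $\alpha$ and mean one. By (1.2),

$$\|p\|^2=\sum_{i=1}^\rho\pi_i\,E\big(p(\theta_iZ)^2\big),\qquad p\in\mathcal P_\rho. \tag{3.9}$$

By Szegő (1975), (5.1.1) and (5.1.14), the Laguerre polynomials $e_k$ that are orthonormal for $G$ satisfy

$$De_k=ke_k-\sqrt{k(k+\alpha-1)}\;e_{k-1},\qquad k\ge1.$$

Also $De_0=0$, and $\alpha\le k(k+\alpha-1)\le\rho^2(1+\alpha)$ for $1\le k<\rho$. The operator $D$ commutes with changes of scale. Expanding $p(\beta_it)$ in the $e_k$ and using the triangle inequality, we get

$$(\sqrt\alpha-\rho)\big\{\operatorname{Var}p(\theta_iZ)\big\}^{1/2}\le\big\{E\big((Dp)(\theta_iZ)^2\big)\big\}^{1/2}\le2\rho\sqrt{1+\alpha}\,\big\{E\big(p(\theta_iZ)^2\big)\big\}^{1/2}. \tag{3.10}$$

Applying (3.9) to both $p$ and $Dp$ gives $\Lambda_\rho\le2\rho\sqrt{1+\alpha}$. Part a) now follows from Lemma 3 b) and (3.2).

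b) By a) and (3.2), $\alpha$ exceeds any fixed power of $n$. In particular $\alpha\ge\rho$ and $\Lambda_\rho\le4\rho(\sqrt\alpha-\rho)$. By Lemma 3 b) there is an integer $1\le m\le C\lambda<\rho$ such that $\Lambda_\rho^{m/\rho}\ge8\rho\Delta^{25}$. Lemma 3 a) then gives $\Lambda_{\rho-m}\le(\sqrt\alpha-\rho)/2$. By (3.9) and (3.10),

$$\sum_{i=1}^\rho\pi_i\operatorname{Var}p(\theta_iZ)\le\|p\|^2/4,\qquad p\in\mathcal P_{\rho-m}. \tag{3.11}$$

Let $C_0$ be the constant of Lemma 4 for $R^2=4L$, and choose an integer $k\le Cs$ such that $2^{1-k}e^{C_0s}\le1/2$. Let $N$ be the number of indices with $\theta_i\le L$, and suppose that $N>m+k$.

The polynomials in $\mathcal P_{\rho-m}$ that are divisible by $t^k$ form a space of dimension $\rho-m-k>\rho-N$. So one of them has $\|p\|=1$ and satisfies $Ep(\theta_iZ)=0$ whenever $\theta_i>L$. By Lemma 4 and Cauchy's estimate, its coefficient of $t^l$ has modulus at most $e^{C_0s}(4L)^{-l}$. Moreover $E(Z^l)=\prod_{j=0}^{l-1}(1+j/\alpha)\le2^l$ for $l<\rho$. Hence, whenever $\theta_i\le L$,

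$$|Ep(\theta_iZ)|\le e^{C_0s}\sum_{l\ge k}2^{-l}\le1/2.$$

Now (3.9) and (3.11) give $1=\|p\|^2\le1/4+1/4$, a contradiction. Therefore $N\le m+k$, which is at most $Cs$ by (3.2). ∎

We are now ready for the main result.

**Theorem 6.** Suppose (A) and (B) hold, and let $\tilde F$ be any moment-type estimator.

a) The ratio

$$\frac{\|\tilde F-F\|_\infty}{n^{-1/2}+\min(1,1/\sigma)}$$

and its reciprocal are bounded in probability.

b) If $\sigma\to\infty$, then $\|\tilde F-F\|_\infty\xrightarrow{a.s.}0$. Otherwise $\|\tilde F-F\|_\infty$ does not tend to zero even in probability.

c) The functional central limit theorem (1.4) holds if and only if $\sigma/\sqrt n\to\infty$.

*Proof:* Suppose first that $\sigma\le n^{2/3}$. We claim that, with high probability, either $\|\tilde F-F\|_\infty>1/4$ or there is an interval $J$ with

$$F(J)\le1/n\qquad\text{and}\qquad\tilde F(J)-F(J)\ge c/s. \tag{3.12}$$

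Choose $L$ with $F(L/2)\ge3/4$, and work on the event of Lemma 5. If $\|\tilde F-F\|_\infty\le1/4$, then $\tilde F(L/2)\ge1/2$. The components with $\theta_i>L$ contribute at most $P(Z\le1/2)\le4/\alpha\le1/4$ to this value. The other components thus have total weight at least $1/4$, and by Lemma 5 b) one of them has $\pi_i\ge c/s$.

Let $J$ have endpoints $\theta_i(1\pm2/\sqrt\alpha)$. Chebyshev's inequality gives $\tilde F(J)\ge3\pi_i/4$. Since $xf(x)$ is bounded, Lemma 5 a) gives $F(J)\le C/\sqrt\alpha\le1/n$. As $s=o(n)$, this proves the claim. Under either alternative,

$$\|\tilde F-F\|_\infty\ge c/s. \tag{3.13}$$

All the preceding arguments remain valid along subsequences.

a) The ratio is bounded in probability by Theorem 2 c), together with $\|\hat F-F\|_\infty=O_P(n^{-1/2})$ and $\|\tilde F-F\|_\infty\le1$. For the reciprocal, every subsequence has a further subsequence along which $\sigma/\sqrt n$ is bounded or tends to infinity. In the first case $n^{-1/2}\le C/s$ and (3.13) applies. In the second case Theorem 2 c) shows that $\sqrt n\|\tilde F-F\|_\infty$ converges in distribution to the positive random variable $\|W\|_\infty$.

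b) This follows from Theorem 2 a), assumption (B) and part a).

c) Sufficiency is Theorem 2 c). Conversely, suppose that (1.4) holds while $\sigma=O(\sqrt n)$ along a subsequence. Then $P(\|\tilde F-F\|_\infty>1/4)\to0$, so (3.12) holds with high probability along that subsequence. Thus $\sqrt n(\tilde F-F)$ has an increment of at least some constant $c_1>0$ over an interval of probability at most $1/n$. By the portmanteau theorem,

$$P\Big(\sup_{|u-v|\le\eta}|W(u)-W(v)|\ge c_1\Big)=1\quad\text{for every }\eta>0.$$

This contradicts the continuity of $W$. ∎

Table 1 gives the conditions of Theorem 6 for four claim size distributions. They are obtained by inserting the respective quantiles in (1.3), and $\rho\gg r_n$ means $\rho/r_n\to\infty$.

| Distribution | Uniformly consistent | (1.4) holds if and only if |
|---|---|---|
| Gamma, shape $\ge1/2$ | always | $\rho\gg(n\log n)^{1/2}$ |
| Weibull, shape $k\ge1/2$ | always | $\rho\gg n^{1/2}(\log n)^{1/(2k)}$ |
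| Lognormal, $\operatorname{Var}(\log X_1)=v^2$, $v>0$ | always | $\rho\gg n^{1/2}\exp(\tfrac v2\sqrt{\log n})$ |
| Pareto, index $a>0$ | if and only if $\rho\gg n^{1/(2a+1)}$ | $\rho\gg n^{(a+1)/(2a+1)}$ |

Table 1: The number of components required, under assumption (B).

Assumption (B) cannot simply be dropped. If $F$ is exponential and $\rho=\alpha=1$, then the error is $O_P(n^{-1/2})$ although $\sigma\to0$. We do not determine the exact rate when $\rho$ grows more slowly than every power of $n$. In that range Theorem 2 still applies, and so does the consistency theorem of Carriere (1993) when $\rho\to\infty$ and $F$ is determined by its moments.
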